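\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{cla}{Claim}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\as}{\overset{a.s.}{\longrightarrow}}
\newcommand{\dist}{\overset{d}{\longrightarrow}}

\title{\Large A Short Proof of the Limit Theorem for Adaptive Noise Augmentation in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Li and Liu on adaptive noise augmentation (PANDA) in generalized linear models (GLMs). The theorem states that the noise-augmented loss is asymptotically Gaussian, and that the loss and its minimizer converge almost surely, as either the number of noise rows or the number of averaged iterations grows. After one change of variable, the random part of the loss is an average of independent convex functions, even when the targeted penalty is non-convex or discontinuous. A fourth-moment bound then handles all the outcome types, all the noise types and both limits together. We make the theorem's implicit conditions explicit, and show by examples that it is false without them.

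\medskip\noindent\textbf{keywords}: almost sure convergence, convexity lemma, noise augmentation, non-convex penalty, regularization
\end{abstract}

\section{Introduction}
Random noise has long been used to regularize estimation. It may perturb the observed predictors \citep{Bishop,Wager}, or be appended to the data as artificial observations; \citet{Hastie} reviews both devices for ridge regression. PANDA \citep{LL} appends $n_e$ Gaussian rows whose variance adapts to the regression coefficients, and in this way imitates the bridge, elastic net, SCAD and other penalties. Its justification is Theorem 1 of \citet{LL}, which concerns the augmented loss averaged over $m$ iterations. As $n_e\to\infty$ or $m\to\infty$, the theorem gives a central limit theorem for the loss, a strong law for the loss, and almost sure (a.s.) convergence of the minimizer. A version for graphical models appears in \citet{LLL}.

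The proof in Sec S.3 of \citet{LL} proceeds by cases, and we know of no simpler one in the literature. Linear, Poisson and negative binomial regression each receive a distributional calculation, the last two once for each limit, and two further families are referred to these. That proof also passes from pointwise to uniform convergence without an argument, and it appeals to convexity in the regression coefficients, which non-convex penalties lack. The standard general methods do not apply as they stand. The uniform law of large numbers, used for noise injection by \citet{Rothfuss}, concerns a fixed summand that is continuous in the parameter. Here the summand changes with $n_e$, and it is discontinuous for $l_0$-type noise. The theorems on minimizers in \citet{HP} and \citet{Brunel} require convexity in the parameter.

We give a proof that 1) makes no calculation specific to an outcome type or a penalty, 2) treats the two limits together, and 3) supplies the uniformity needed for the minimizer. It rests on two observations. \emph{The noise rows depend on the parameter only through one vector $w$, and their loss is convex in $w$.} All the irregularity of the penalty lies in the deterministic map from the parameter to $w$. \emph{With the right centering and scaling of $w$, this loss is an average of $mn_e$ independent terms with bounded moments.} It then matters little which of $m$ and $n_e$ grows.

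The closest technique is that of \citet{HP}. From them we take the recentering and rescaling of a convex criterion, and the linear lower bound that confines its minimizers. The passage from pointwise to uniform convergence is the convexity lemma of \citet[Theorem 10.8]{Rock}, used in statistics by \citet{AG} and \citet{Pollard}; we include its proof. The fourth-moment argument for a strong law is Cantelli's, and the closing compactness argument is the usual one for M-estimators. Our contribution is the choice of variable that makes these tools apply. No result of \citet{LL} is assumed.

Sec \ref{sec:method} sets up the loss and the change of variable. Sec \ref{sec:theory} states the theorem, Sec \ref{sec:examples} shows that its conditions are needed, and Sec \ref{sec:discussion} concludes. All proofs are in the supplementary materials that follow the references.

\section{Methodology}\label{sec:method}
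\subsection{The Augmented Loss and Its Regularization Effect}
The observed data are fixed throughout. The parameter $\theta=(\theta_0,\beta)$ consists of an intercept and $p$ coefficients, and ranges over a compact set $\Theta$. The loss $l(\theta)$ on the observed data is continuous. We write $Z$ for a standard normal variable and $|\cdot|$ for the Euclidean norm.

Each noise row has the sample mean $\bar y$ as its response. Let $\rho(\eta)$ be the loss of such a row at linear predictor $\eta$. For a canonical link with cumulant function $B$, this is $B(\eta)-\bar y\eta$ up to a constant. We use only that
\begin{equation}\label{eqn:rho}
\rho\in C^4(\R),\quad \rho''>0,\quad \rho'(\alpha)=0\text{ for some }\alpha,\quad \E\rho(\alpha+sZ)<\infty\text{ for all }s>0.
\end{equation}
Here $\alpha$ is the intercept of the null model, and the last condition says that the expected loss exists. Put $c=\rho''(\alpha)/2$. Table \ref{tab:rho} lists the five families of \citet{LL}, all of which satisfy Eqn (\ref{eqn:rho}).

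\begin{table}[!htb]
\centering
\caption{Loss of one noise row ($\bar y$ is interior to the range of the mean)}\label{tab:rho}
\begin{tabular}{llll}
\hline
Outcome & $\rho(\eta)$ & $\alpha$ & $2c$\\
\hline
Gaussian & $(\eta-\bar y)^2$ & $\bar y$ & $2$\\
Bernoulli & $\log(1+e^\eta)-\bar y\eta$ & $\log\{\bar y/(1-\bar y)\}$ & $\bar y(1-\bar y)$\\
Poisson & $e^\eta-\bar y\eta$ & $\log\bar y$ & $\bar y$\\
Exponential & $\bar ye^\eta-\eta$ & $-\log\bar y$ & $1$\\
Negative binomial & $(r+\bar y)\log(r+e^\eta)-\bar y\eta$ & $\log\bar y$ & $r\bar y/(r+\bar y)$\\
\hline
\end{tabular}
\end{table}

Over $m$ iterations there are $M=mn_e$ noise rows. As in the original proof, their predictors are $V^{1/2}z_k$ with independent $z_1,\ldots,z_M\sim N(0,I_p)$, where $N(0,V)$ is the noise generating distribution (NGD). The matrix $V$ may depend on $\theta$, as it does in that proof. It may also be held at a given value, as it is within one iteration of the algorithm. Put
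$$a(\theta)=V^{1/2}\beta,\qquad v(\theta)=|a(\theta)|^2,$$
where a zero coefficient contributes zero even if its noise variance is infinite. For example, bridge-type noise has $V=\mathrm{diag}(\lambda|\beta_j|^{-\gamma})$ with $0\le\gamma\le2$, so $v=\lambda\sum_{\beta_j\ne0}|\beta_j|^{2-\gamma}$. The averaged augmented loss and its expectation are
\begin{equation}\label{eqn:loss}
\bar l_p(\theta)=l(\theta)+\frac1m\sum_{k=1}^M\rho\big(\theta_0+a(\theta)^Tz_k\big),\qquad l_p(\theta)=\E\,\bar l_p(\theta).
\end{equation}
For logistic regression, the PANDA algorithm uses independent responses $y_k\sim\mathrm{Bern}(\bar y)$ in place of $\bar y$. This adds the mean-zero term $-(y_k-\bar y)(\theta_0+a(\theta)^Tz_k)$ to the $k$th summand. We refer to this variant as \emph{Bernoulli responses}.

\begin{pro}[\textbf{regularization effect}; \citealp{LL}]\label{prop:reg}
We have $l_p(\theta)=l(\theta)+P(\theta)+C$, where $C=n_e\rho(\theta_0)$ and, for fixed $\theta_0$ and bounded $v=v(\theta)$,
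$$P(\theta)=\tfrac12\rho''(\theta_0)\,n_ev+O(n_ev^2).$$
\end{pro}
Sec \ref{app:reg} gives a proof for completeness.

\subsection{One Average for Both $n_e$ and $m$}
The theorem concerns two scenarios. Let $\Theta_\alpha=\{\theta\in\Theta:\theta_0=\alpha\}$.
\begin{itemize}
\item[] \emph{Scenario 1.} $n_e\to\infty$ with $m$ fixed and $n_ev(\theta)=O(1)$ for each $\theta$. The responses equal $\bar y$, and $\Theta_\alpha$ is not empty.
\item[] \emph{Scenario 2.} $m\to\infty$ with $n_e\ge1$ and the NGD fixed. Bernoulli responses are allowed.
\end{itemize}
The bound in Scenario 1 follows from the original hypothesis $n_eV_{jj}=O(1)$, because $v\le p\sum_j\beta_j^2V_{jj}$.

Since $\rho$ has a strict minimum at $\alpha$, we can write
$$g(u)=\rho(\alpha+u)-\rho(\alpha)=u^2h(u),$$
where $h$ is continuous and positive and $h(0)=c$. The change of variable is
$$w(\theta)=\sqrt{n_e}\,\big(\theta_0-\alpha,\;a(\theta)\big)\in\R^{p+1}.$$
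With $\xi_k=(1,z_k)$, the linear predictor of row $k$ is $\alpha+w(\theta)^T\xi_k/\sqrt{n_e}$. For every $w\in\R^{p+1}$ define
\begin{equation}\label{eqn:Q}
\hat Q(w)=\frac1m\sum_{k=1}^M g\Big(\frac{w^T\xi_k}{\sqrt{n_e}}\Big)
=\frac1M\sum_{k=1}^M (w^T\xi_k)^2\,h\Big(\frac{w^T\xi_k}{\sqrt{n_e}}\Big),\qquad Q(w)=\E\hat Q(w).
\end{equation}
For Bernoulli responses, add to $\hat Q$ the affine function $-M^{-1}\sum_k(y_k-\bar y)(n_e\alpha+\sqrt{n_e}\,w^T\xi_k)$, which leaves $Q$ unchanged. In all cases,
\begin{equation}\label{eqn:identity}
\bar l_p(\theta)=l(\theta)+n_e\rho(\alpha)+\hat Q(w(\theta)),\qquad
l_p(\theta)=l(\theta)+n_e\rho(\alpha)+Q(w(\theta)).
\end{equation}
The first form in Eqn (\ref{eqn:Q}) shows that $\hat Q$ is convex. The second shows that it is an average of $M$ i.i.d.\ terms of order one. Neither form involves the NGD.

\section{Theoretical Properties}\label{sec:theory}
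Convergence to ``the'' minimizer presupposes that there is only one. In Scenario 1 the expected loss changes with $n_e$, so uniqueness has to refer to its limit.

\begin{defn}[\textbf{identified optimum}]\label{def:id}
In Scenario 1, the NGD is \emph{regular} if $n_ev(\theta)=S(\kappa_{n_e},\theta)$, where the tuning vector $\kappa_{n_e}$ stays in a compact set, and $S$ is finite, jointly lower semicontinuous, and continuous in its first argument. The optimum is \emph{identified} if the NGD is regular and, for each limit point $\kappa$ of $\kappa_{n_e}$, the targeted loss
$$L_\kappa(\theta)=l(\theta)+c\,S(\kappa,\theta)$$
has a unique minimizer on $\Theta_\alpha$. In Scenario 2, the NGD is \emph{regular} if $v$ is lower semicontinuous, and the optimum is \emph{identified} if in addition $l_p$ has a unique minimizer on $\Theta$.
\end{defn}

The NGDs of \citet{LL} are all regular under $n_eV_{jj}=O(1)$, so for them only uniqueness is an assumption. Take for $\kappa$ the rescaled tuning parameters, such as $n_e\lambda$ and $n_e\sigma^2$. For $l_0$-type noise, $S=\kappa\|\beta\|_0$. For SCAD, $S=\kappa^2\sum_j\psi(|\beta_j|/\kappa)$ with $\psi$ continuous and of bounded support, and $S=0$ at $\kappa=0$. For the other NGDs, $S$ is linear in $\kappa$ with coefficients continuous in $\beta$ (the fused-lasso NGD is defined only away from tied coefficients). If $V$ is held at a given value, take $\kappa=n_eV$ and $S=\beta^T\kappa\beta$.

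\begin{thm}[\textbf{limits of the augmented loss and its minimizer}]\label{thm:main}
Let $\Theta$ be compact and let Eqn (\ref{eqn:rho}) hold.

\noindent 1) In Scenario 1, for each $\theta\in\Theta_\alpha$ and with $C_1=(2/m)^{1/2}c\,n_ev(\theta)$,
\begin{gather}
n_e^{1/2}C_1^{-1}\big(\bar l_p(\theta)-l_p(\theta)\big)\dist N(0,1)\quad\text{if }C_1>0,\label{eqn:d1}\\
\bar l_p(\theta)-l_p(\theta)\as0,\qquad l_p(\theta)=l(\theta)+P(\theta)+C,\qquad P(\theta)-c\,n_ev(\theta)\to0.\label{eqn:as1}
\end{gather}
2) In Scenario 2, for each $\theta\in\Theta$ and with $C_2^2$ equal to $n_e$ times the variance of the loss of one noise row,
\begin{gather}
m^{1/2}C_2^{-1}\big(\bar l_p(\theta)-l_p(\theta)\big)\dist N(0,1)\quad\text{if }C_2>0,\label{eqn:d2}\\
\bar l_p(\theta)\as l_p(\theta)=l(\theta)+P(\theta)+C.\label{eqn:as2}
\end{gather}
3) In either scenario, let $\hat\theta$ and $\theta^*$ minimize $\bar l_p$ and $l_p$ over all of $\Theta$, exactly or up to an error in the loss that tends to zero. Then
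\begin{gather}
l_p(\hat\theta)-\inf\nolimits_\Theta l_p\as0,\label{eqn:excess}\\
\hat\theta-\theta^*\as0\quad\text{if the optimum is identified.}\label{eqn:argmin}
\end{gather}
\end{thm}

Sec \ref{app:main} contains the proof. Both scales are positive whenever $v(\theta)>0$, and for every outcome type $C_1$ is $(2/m)^{1/2}$ times the targeted penalty. The a.s.\ statements hold whether the noise is reused or drawn afresh as $n_e$ or $m$ grows. Approximate minimizers are allowed because the infimum need not be attained for $l_0$-type noise.

\begin{rem}[\textbf{relation to the original statement}]
Theorem \ref{thm:main} contains the six displayed conclusions of Theorem 1 of \citet{LL}. Where the target moves with $n_e$, convergence is written for the difference. The original statement omits three conditions that appear here. Two concern Scenario 1 only, and the original proof uses both. It takes $\theta_0=\alpha$, by dropping the intercept in linear regression and setting $\bar y=e^{\theta_0}$ for counts. It also takes constant responses, by reducing logistic regression to the negative binomial case. The third condition, uniqueness, is implicit in the notation $\arg\inf$. Part 3) leaves the intercept free, and the original condition $n_e>p$ is not needed.
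\end{rem}

\begin{rem}[\textbf{multicollinearity}]
For a regular NGD without uniqueness, the proof still shows that a.s.\ every limit point of $\hat\theta$ minimizes one of the $L_\kappa$ on $\Theta_\alpha$ (Scenario 1), or $l_p$ on $\Theta$ (Scenario 2).
\end{rem}

\section{Examples}\label{sec:examples}
None of the three conditions can be dropped, even for ridge-type noise.

\begin{pro}[\textbf{necessity of the conditions}]\label{prop:ex}
Let $m=1$ and $n_e\to\infty$, and take exact minimizers.

\noindent 1) Let $p=1$, $V=1/n_e$ and $\Theta=\{\theta_0\}\times[-1,1]$. Suppose that either (a) the responses equal $\bar y$ and $\theta_0\ne\alpha$, or (b) the model is logistic with Bernoulli responses, $\bar y=1/2$ and $\theta_0=\alpha=0$. Then $\bar l_p(\theta)-l_p(\theta)$ has a non-degenerate Gaussian limit for each $\beta\ne0$, and $\hat\theta-\theta^*$ does not tend to zero in probability.

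\noindent 2) Consider linear regression with $\bar y=0$ and two identical predictors. Let $\Theta=\{(0,1,0),(0,0,1)\}$ and $V=n_e^{-1}\mathrm{diag}(1,1+n_e^{-1})$. Then $l_p$ has a unique minimizer for every $n_e$, but $\Pr(\hat\theta\ne\theta^*)\to1/2$.
\end{pro}
Sec \ref{app:ex} contains the proof. In part 1), the obstruction is the term of the loss that is linear in the noise. It has mean zero and so does not affect $P$, but its variance does not vanish.

\section{Discussion}\label{sec:discussion}
In the variable $w$, the probabilistic content of the theorem is a statement about one random convex function $\hat Q$, which does not depend on the penalty. A new NGD therefore needs no new probabilistic argument, and a new outcome type needs only Eqn (\ref{eqn:rho}).

Like the original, Theorem \ref{thm:main} describes the loss when all $m$ iterations share one NGD. It does not assert that the PANDA iteration converges. The linear term behind Proposition \ref{prop:ex} can be cancelled by drawing the noise in pairs of opposite sign that share a response. \citet{NAPP} use pairs of opposite sign in a related procedure.

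\clearpage
\setcounter{section}{0}
\renewcommand\thesection{S.\arabic{section}}
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{Proof of Proposition \ref{prop:reg}}\label{app:reg}
The function $g\ge0$ increases with $|u|$ on each half-line, so $g(u)\Pr(sZ\ge|u|)\le\E g(sZ)<\infty$. For $t\ge0$, $\Pr(Z\ge t)$ is at least a positive constant times $e^{-t^2}$. Taking $s=\delta^{-1/2}$ gives
\begin{equation}\label{eqn:growth}
g(u)=O\big(e^{\delta u^2}\big)\quad\text{for every }\delta>0.
\end{equation}
Hence $\rho(\theta_0+u)$ differs from its cubic Taylor polynomial at $u=0$ by $O(u^4e^{\delta u^2})$: use Taylor's theorem for $|u|\le1$ and Eqn (\ref{eqn:growth}) for $|u|>1$. Put $u=\sqrt v\,Z$, fix $\delta$ so that $\delta v\le1/4$ over the range of $v$, and take expectations. The odd powers vanish, leaving
$$\E\rho(\theta_0+\sqrt v\,Z)=\rho(\theta_0)+\tfrac12\rho''(\theta_0)v+O(v^2).$$
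By Eqn (\ref{eqn:loss}), $l_p-l$ is $n_e$ times this quantity.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We use Lyapunov's central limit theorem in the following form. If, for each $M$, the variables $X_1,\ldots,X_M$ are i.i.d., with fourth moments bounded in $M$ and variances tending to $\sigma^2>0$, then $M^{-1/2}\sum_k(X_k-\E X_k)\dist N(0,\sigma^2)$. We also use the convexity lemma.

\begin{cla}[\citealp{Rock}]\label{cla:convex}
If convex functions $f_i:\R^d\to\R$ converge at every rational point to a continuous function, then they converge to it uniformly on bounded sets.
\end{cla}
\noindent\textbf{Proof}: Fix an integer $R\ge1$. On $[-R-1,R+1]^d$, $f_i$ is at most its largest value at a vertex, and $f_i(w)\ge2f_i(0)-f_i(-w)$. So $|f_i|\le D$ there, with $D$ independent of $i$. For distinct $w,w'\in[-R,R]^d$, extend the segment from $w$ to $w'$ by unit length to a point $w''$. Convexity gives $\{f_i(w')-f_i(w)\}/|w'-w|\le f_i(w'')-f_i(w')\le2D$. The $f_i$ thus share a Lipschitz constant on $[-R,R]^d$, and convergence on finite rational nets implies uniform convergence.\hfill$\square$

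\subsection{Almost sure convergence of the loss}\label{app:as}
By continuity and Eqn (\ref{eqn:growth}), $h(\epsilon u)\le K_\delta e^{\delta u^2}$ for all $u$, all $\epsilon\in[0,1]$ and any $\delta>0$. For a Gaussian or constant variable $U$ and $j\le4$, dominated convergence therefore shows that
\begin{equation}\label{eqn:moments}
\E\big[\{U^2h(\epsilon U)\}^j\big]\text{ is bounded for }\epsilon\in[0,1]\text{ and tends to }c^j\,\E U^{2j}\text{ as }\epsilon\to0.
\end{equation}
Take $U=w^T\xi_1$ and $\epsilon=n_e^{-1/2}$, and note that $\E U^2=|w|^2$. The case $j=1$ gives $Q(w)\to Q_\infty(w)$, where
$$Q_\infty(w)=c|w|^2\ \text{ in Scenario 1},\qquad Q_\infty=Q\ \text{ in Scenario 2}.$$
In both scenarios $Q_\infty$ is finite and convex, hence continuous. It vanishes at $0$ and is positive elsewhere.

By the case $j=4$, $\hat Q(w)-Q(w)$ is an average of $M$ centered i.i.d.\ terms whose fourth moments are at most some $K=K(w)$. This remains true with Bernoulli responses, since $n_e$ is then fixed. Expanding the fourth power gives
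$$\E\big[\{\hat Q(w)-Q(w)\}^4\big]\le3K/M^2,$$
which is summable along either scenario. By Markov's inequality and the Borel--Cantelli lemma, a.s.\ $\hat Q(w)\to Q_\infty(w)$ at every rational $w$. Claim \ref{cla:convex} now shows that a.s.
\begin{equation}\label{eqn:uniform}
\hat Q\to Q_\infty\quad\text{and}\quad Q\to Q_\infty\quad\text{uniformly on bounded sets.}
\end{equation}
For the $\theta$ in parts 1) and 2), $w(\theta)$ is bounded. So Eqns (\ref{eqn:identity}) and (\ref{eqn:uniform}) give $\bar l_p(\theta)-l_p(\theta)\as0$. The rest of Eqns (\ref{eqn:as1}) and (\ref{eqn:as2}) is Proposition \ref{prop:reg}, since $n_ev^2\to0$ in Scenario 1.

\subsection{Asymptotic normality}
In Scenario 1, with $\theta_0=\alpha$ and $v>0$, the variables $Z_k=a(\theta)^Tz_k/\sqrt v$ are independent and standard normal. Put $X_k=Z_k^2h(\sqrt v\,Z_k)$. By Eqns (\ref{eqn:Q}) and (\ref{eqn:identity}), the left side of Eqn (\ref{eqn:d1}) equals
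$$(2c^2M)^{-1/2}\sum_{k=1}^M(X_k-\E X_k).$$
Since $v\to0$, Eqn (\ref{eqn:moments}) shows that the $X_k$ have bounded fourth moments and that their variance tends to $3c^2-c^2=2c^2$. Lyapunov's theorem gives Eqn (\ref{eqn:d1}). In Scenario 2 the $M$ row losses are i.i.d.\ with a fixed law and a finite fourth moment, so the same theorem gives Eqn (\ref{eqn:d2}).

\subsection{Almost sure convergence of the minimizer}
Fix an outcome for which Eqn (\ref{eqn:uniform}) holds. The remaining argument is deterministic.

\emph{Proof of Eqn (\ref{eqn:excess}).} Let $F$ be $\hat Q$ or $Q$, and put $b=\frac12\min_{|w|=1}Q_\infty(w)>0$. Eventually $F-F(0)\ge b$ on the unit sphere, so by convexity
\begin{equation}\label{eqn:coercive}
F(w)\ge F(0)+b|w|\quad\text{for }|w|\ge1,\qquad\text{where }F(0)\to0.
\end{equation}
Fix $\theta^\circ\in\Theta$, taken in $\Theta_\alpha$ in Scenario 1. Then $w(\theta^\circ)$ is bounded, and so is $F(w(\theta^\circ))$. As $l$ is bounded on $\Theta$, comparison with $\theta^\circ$ in Eqn (\ref{eqn:identity}) shows that $\hat Q(w(\hat\theta))$ and $Q(w(\theta^*))$ are bounded above. By Eqn (\ref{eqn:coercive}), $w(\hat\theta)$ and $w(\theta^*)$ are bounded. Eqn (\ref{eqn:uniform}) therefore applies at both points, and
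$$l_p(\hat\theta)=\bar l_p(\hat\theta)+o(1)\le\bar l_p(\theta^*)+o(1)=l_p(\theta^*)+o(1)=\inf\nolimits_\Theta l_p+o(1).$$

\emph{Proof of Eqn (\ref{eqn:argmin}).} By compactness, it suffices to consider a subsequence along which $\hat\theta$ and $\theta^*$ converge, with $\kappa_{n_e}\to\kappa$ in Scenario 1, and to show that the two limits agree. Let $\tilde\theta$ be either sequence and $\theta'$ its limit. We have shown that $\tilde\theta$ minimizes $l_p$ up to $o(1)$ and that $w(\tilde\theta)$ is bounded.

In Scenario 1, $|w(\theta)|^2=n_e(\theta_0-\alpha)^2+S(\kappa_{n_e},\theta)$, so $\theta'\in\Theta_\alpha$. For every $\theta\in\Theta_\alpha$, lower semicontinuity and Eqn (\ref{eqn:uniform}) give
$$L_\kappa(\theta')\le\liminf\big\{l(\tilde\theta)+Q(w(\tilde\theta))\big\}\le\lim\big\{l(\theta)+Q(w(\theta))\big\}=L_\kappa(\theta).$$
In Scenario 2, the map $(\theta_0,s)\mapsto\E\rho(\theta_0+sZ)$ is finite, convex and even in $s$. It is therefore continuous, and nondecreasing in $s\ge0$. Substituting $s=\sqrt{v(\theta)}$ shows that $l_p$ is lower semicontinuous, so $l_p(\theta')\le\liminf l_p(\tilde\theta)=\inf_\Theta l_p$.

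In both scenarios $\theta'$ is the unique minimizer in Definition \ref{def:id}, so the two limits agree.\hfill$\square$

\section{Proof of Proposition \ref{prop:ex}}\label{app:ex}
1) In case (a), the function $\rho(\eta)-\rho'(\theta_0)\eta$ satisfies Eqn (\ref{eqn:rho}) with $\theta_0$ in place of $\alpha$, and we apply Eqn (\ref{eqn:uniform}) to it. In case (b), we apply Eqn (\ref{eqn:uniform}) to the loss with constant responses. Restoring the linear term gives
$$\bar l_p(\theta)-l_p(\theta)=G\beta+\Delta(\beta),\qquad\sup\nolimits_{|\beta|\le1}|\Delta(\beta)|\as0.$$
In case (a), $G=\rho'(\theta_0)n_e^{-1/2}\sum_kz_k\sim N(0,\rho'(\theta_0)^2)$. In case (b), $G=-n_e^{-1/2}\sum_k(y_k-\frac12)z_k\sim N(0,\frac14)$. This proves the first assertion.

By Proposition \ref{prop:reg}, $\sup_\Theta l_p-\inf_\Theta l_p\le D$ for some $D$ independent of $n_e$. Suppose that $\sup|\Delta|\le1$. If $G>2D+4$, then $\bar l_p$ is larger at every $\beta\ge-\frac12$ than at $\beta=-1$, so $\hat\beta<-\frac12$. Likewise, $G<-2D-4$ forces $\hat\beta>\frac12$. Both events have positive limiting probability, so $\hat\theta$ cannot approach any deterministic sequence in probability.

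2) The loss $l$ is the same at the two points of $\Theta$. The values of $l_p-l$ are $1$ and $1+n_e^{-1}$, so $\theta^*$ is the first point. The values of $\bar l_p-l$ are $W_1/n_e$ and $(1+n_e^{-1})W_2/n_e$, where $W_1$ and $W_2$ are independent $\chi^2_{n_e}$ variables. Their difference, multiplied by $\sqrt{n_e}$, tends in distribution to $N(0,4)$. Each point is therefore selected with limiting probability $1/2$.\hfill$\square$

\end{document}
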